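# A Splicing Approach to Recovering Tall Low-Rank Matrices from the Fewest Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering every $K\times J$ matrix of rank $s\le J/2$ takes at least $2sK$ linear measurements. For tall matrices, a Gaussian map with about that many measurements suffices in principle, but the known polynomial-time guarantees need up to twice as many. We close this gap when $K$ exceeds a fixed power of $J$. We treat each direction of $\mathbb R^J$ as a group of predictors and extend group splicing to these directions. The main step shows that a bounded number of linear scores control the change of loss under an exchange of any size. The resulting algorithm stably recovers all matrices of rank $s$ from $(2+\epsilon)sK$ Gaussian measurements in polynomial time. From $(1+\epsilon)sK$ measurements, it returns a bounded list that approximates every solution. Both leading constants are optimal.

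## 1 Introduction

Suppose that an unknown matrix $B=(\beta_1,\dots,\beta_J)\in\mathbb R^{K\times J}$ of rank at most $s$ is observed through
$$
y=\mathcal X(B)+e=\sum_{j=1}^J X_j\beta_j+e .
$$
The matrices $X_j\in\mathbb R^{n\times K}$ have independent Gaussian entries, and $e\in\mathbb R^n$ is an arbitrary error. *Uniform recovery* asks that one draw of $\mathcal X$ work for every pair $(B,e)$, including pairs chosen after $\mathcal X$ is seen. The decoder has no say in the design of $\mathcal X$.

Eldar et al. (2012) gave the number of measurements that suffices for rank minimization, as a benchmark for tractable methods. For $K\gg J$, their dimension count is $(2+o(1))sK$. Whether an efficient method can reach this benchmark has remained open. Stojnic et al. (2009) asked the same question for block-sparse signals, the special case in which $B$ has $s$ nonzero columns. They answered it for long blocks when $n/(JK)$ tends to one. Stojnic (2009) computed thresholds of their convex program for the other ratios.

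The standard tractable method is nuclear norm minimization. It achieves uniform recovery from $O(s(K+J))$ measurements (Recht et al., 2010; Candès and Plan, 2011), with explicit thresholds due to Recht et al. (2011) and Oymak and Hassibi (2010). For tall matrices, however, it fails below $4sK(1-s/J)$ measurements (Proposition 1). Other uniform guarantees rest on restricted isometry conditions (Lee and Bresler, 2010; Cai and Zhang, 2014; Zhang, 2026), which are more demanding for Gaussian maps.

Message passing with nonconvex shrinkage comes close to the dimension count for block-sparse signals (Donoho et al., 2013) and for matrices (Romanov and Gavish, 2018). Those analyses require a signal that is independent of $\mathcal X$, so they do not give uniform recovery.

We start from the group-splicing algorithm of Zhang et al. (2021), which extends Zhu et al. (2020). That algorithm scores each group by its effect on the loss, exchanges equally many selected and unselected groups, and keeps an exchange if the loss falls. The size of the exchange is a free parameter. In our setting, each unit vector $u\in\mathbb R^J$ is a group with design $\sum_ju_jX_j$, and a model is a subspace of $\mathbb R^J$. We obtain three results.

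- A bounded number of computable linear scores control the change of loss under any splice, for every response $y$.
- Every subspace whose scores match those of the true model gives an accurate fit. This yields approximate list recovery up to rank $(1-\epsilon)n/K$.
- A rank-splicing algorithm achieves uniform and stable recovery up to rank $(1-\epsilon)n/(2K)$ in polynomial time. The result covers every rank, every ratio $n/(JK)$, and block-sparse signals.

All three results assume that $K$ exceeds a power of $J$ whose exponent depends on $\epsilon$. Matrices of bounded aspect ratio are not covered.

### 1.1 Organization

Section 2 develops the scores and the algorithms. Section 3 states the guarantees and sketches their proofs. Section 4 discusses what remains open. Complete proofs are in Appendix A.

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm of a matrix, tensor or linear map. For a subspace $U\subseteq\mathbb R^J$, let $\Pi_U$ be its orthogonal projector. Let $\hat B(U)$ be the least-squares fit to $y$ among matrices whose rows lie in $U$, and put
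$$
\rho(U)=\|y-\mathcal X(\hat B(U))\|,\qquad L(U)=\rho(U)^2/\|y\|^2 .
$$
Fix $\epsilon,\eta\in(0,1/2]$ and define
$$
d=\frac nK,\qquad \gamma=\frac{\epsilon}{16},\qquad k=\lfloor(1-7\gamma)d\rfloor,\qquad C_0=10\gamma^{-5/2},\qquad \zeta=\Big(\frac{\eta}{C_0}\Big)^2 .
$$
The words *constant* and *bounded* allow dependence on $\epsilon$ and $\eta$ only. Running times count real arithmetic operations, with cubic cost for a spectral decomposition.

## 2 Methodology

Section 2.1 constructs the scores, and Section 2.2 turns them into algorithms. Conditions (C1)–(C3) are stated in Section 3.

### 2.1 Scores for splices of any size

Models of dimension slightly below $d$ are well conditioned.

**Lemma 1.** *Under (C1) and (C2), with probability at least $1-2e^{-\gamma^2n/8}$,*
$$
\gamma\|B\|_F\le\|\mathcal X(B)\|\le2\|B\|_F\qquad\text{whenever }\operatorname{rank}B\le(1-4\gamma)d. \tag{1}
$$

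Group splicing scores an unselected group by its squared correlation with the residual. The following heuristic explains why we need more. For a unit response, an unrelated subspace of dimension $s$ has total score about $s/d$. Depending on $B$, the true subspace can have any total score between about $(1-\sqrt{s/d})^2$ and $(1+\sqrt{s/d})^2$. Once $s>d/4$, this interval contains $s/d$, so the true subspace can look typical.

We therefore use several scores at once.

**Lemma 2.** *There are constants $q$ and $R\ge1$ for which the following holds under (C1) and (C2), with probability at least $1-3e^{-\gamma^2n/8}$. Inequality (1) holds, and for every $y\ne0$ one can compute*

- *a subspace $F\subseteq\mathbb R^J$ with $\dim F\le\gamma d$, and*
- *a linear map $\varphi:\mathbb R^{J\times J}\to\mathbb R^q$ with $\|\varphi\|_F\le R/\sqrt d$,*

*such that all $k$-dimensional subspaces $U,W\supseteq F$ satisfy*
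$$
|L(U)-L(W)|\le\|\varphi(\Pi_U-\Pi_W)\|+\zeta. \tag{2}
$$

Call a subspace *admissible* if it has dimension $k$ and contains $F$. The directions in $F$ are always selected.

A small loss at $W$ does not by itself make $\hat B(W)$ accurate. If $U$ is the true model, then $U+W$ can have dimension close to $2d$, where (1) fails. Splicing avoids this difficulty. When the scores of $U$ and $W$ agree, we can exchange only a small fraction of the directions while nearly preserving the scores. Such an exchange stays within the range of (1).

**Lemma 3.** *Assume (C3) and the conclusions of Lemma 2. Let $y=\mathcal X(B)+e\neq0$, where the rows of $B$ lie in an admissible subspace $U$. If $W$ is admissible and $\|\varphi(\Pi_W-\Pi_U)\|\le4\zeta$, then*
$$
\|\hat B(W)-B\|_F\le\eta\|y\|+C_0\|e\| .
$$

### 2.2 Rank-splicing algorithm

By Lemma 3, it suffices to guess the score vector of the true model and find any admissible subspace with about that score. The score vector lies in the ball of radius $R$ in $\mathbb R^q$, so a bounded number of guesses suffice.

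**Algorithm 1** (candidate generation). *Input:* $\mathcal X$, $y$.

1. If $y=0$, return $\{0\}$. Otherwise compute $F$ and $\varphi$ from Lemma 2.
2. Take a $\zeta$-net of the ball of radius $R$ in $\mathbb R^q$, with at most $(3R/\zeta)^q$ points. Perform Steps 3–5 for each point $c$ of the net.
3. Minimize $\|\varphi(P)-c\|^2$, up to an additive error $\zeta^2$, over symmetric $P$ with $\Pi_F\preceq P\preceq I$ and $\operatorname{tr}P=k$.
4. Write $P=\Pi_F+\sum_i\lambda_iv_iv_i^\top$, where the $v_i$ form an orthonormal basis of $F^\perp$. Keeping the $v_i$, $\operatorname{tr}P$ and $\varphi(P)$ fixed, move $\lambda$ to a vertex of the resulting polytope inside the unit cube. At most $q+1$ coordinates are then fractional. Round them to $0$ or $1$, preserving their sum.
5. Let $W=F+\operatorname{span}\{v_i:\lambda_i=1\}$, and add $\hat B(W)$ to the list.

*Output:* the list $\mathcal L(y)$.

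For unique recovery we apply Algorithm 1 to the residual. Each candidate proposes new directions. We keep the $s$ strongest directions and let the loss decide between the proposals. Merging and pruning of this kind also appear in Lee and Bresler (2010).

**Algorithm 2** (rank splicing). *Input:* $\mathcal X$, $y$, $s$. Set $\eta=1/8$ and $B_0=0$. For $t=0,1,\dots$:

1. Compute $\mathcal L(y-\mathcal X(B_t))$.
2. For each matrix $H$ in this list, let $U_H$ be spanned by the top $s$ right singular vectors of $B_t+H$. Compute the fit $\hat B(U_H)$ to $y$.
3. Among $B_t$ and these fits, let $B_{t+1}$ be the one with the smallest residual.

## 3 Theoretical properties

We impose two conditions.

- **(C1)** The entries of $X_1,\dots,X_J$ are independent $\mathcal N(0,1/n)$ variables, with $J\ge2$ and $K\le n\le JK$.
- **(C2)** $K\ge C_1J^{\nu}$, where $C_1$ is a sufficiently large constant, $\nu=4D+1$ and $D=\lceil\gamma^{-1}\log(20/\zeta)\rceil$.

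Thus $\nu=O(\epsilon^{-1}\log(1/(\epsilon\eta)))$. Nothing is assumed about the singular values or singular vectors of $B$.

Lemma 3 and Algorithm 1 also use an auxiliary condition.

- **(C3)** $d\ge d_0$, where $d_0$ is a sufficiently large constant.

This condition can always be arranged by reshaping $B$, as described in Appendix A.4. Reshaping may use $O(J)$ auxiliary Gaussian columns, which are drawn once. From now on, Algorithm 1 includes this step, and probabilities include these columns.

### 3.1 Recovery properties

**Theorem 1.** *Assume (C1) and (C2). With probability at least $1-3e^{-\gamma^2n/8}$, the following holds for every $y\in\mathbb R^n$. The list $\mathcal L(y)$ has bounded size, and every $B$ of rank at most $(1-\epsilon)n/K$ satisfies*
$$
\min_{H\in\mathcal L(y)}\|H-B\|_F\le\eta\|y\|+C_0\|y-\mathcal X(B)\| .
$$

**Proof sketch.** Enlarge the row space of $B$ to an admissible subspace $U$. Some point of the net is close to $\varphi(\Pi_U)$. For that point, Steps 3 and 4 produce a subspace to which Lemma 3 applies. ∎

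**Theorem 2.** *Assume (C1) and (C2) with $\eta=1/8$, and let $s\le(1-\epsilon)n/(2K)$. With probability at least $1-5e^{-\gamma^2n/8}$, the iterates of Algorithm 2 satisfy*
$$
\|B_t-B\|_F\le\gamma^{-1}\big(2^{-t}\|y\|+(8C_0+3)\|y-\mathcal X(B)\|\big) \tag{3}
$$
*for all $y$, all $t$, and all $B$ of rank at most $s$.*

**Proof sketch.** The residual is a noisy measurement of $B-B_t$, which has rank at most $2s$. By Theorem 1, some proposal halves the residual, up to the noise level. Inequality (1) converts this into an error bound. ∎

A matrix with $s$ nonzero columns has rank at most $s$. This gives the block-sparse case.

**Corollary 1.** *On the event of Theorem 2, let $B$ have at most $s$ nonzero columns, each of norm at least $\vartheta$. Once the right side of (3) is below $\vartheta/2$, the $s$ largest columns of $B_t$ cover the support of $B$. If also $e=0$, least squares on those columns returns $B$ exactly.*

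The next result shows that both ranges of rank are optimal, and that the convex relaxation does not attain them. Parts (i) and (ii) are the usual dimension counts.

**Proposition 1.** *Let $n<JK$ and $s\le J$.*

1. *If $s>n/K$, no finite list has the property in Theorem 1 for all matrices of rank at most $s$.*
2. *If $s>n/(2K)$, two distinct matrices of rank at most $s$ have the same measurements.*
3. *Assume (C1), $K/J\to\infty$, $s/J\to\mu\in(0,1/2)$ and $n/(JK)\to\alpha\in(2\mu,4\mu(1-\mu))$. With probability tending to one, nuclear norm minimization fails on some matrix of rank at most $s$, even without noise.*

### 3.2 Computational properties

**Theorem 3.** *On the events above, Algorithm 1 and each iteration of Algorithm 2 take at most $C(nJK)^{c}$ operations. Here $C$ is a constant and $c$ is an absolute number.*

**Proof sketch.** By (C2), every array used to build the scores is no larger than the input. The other steps are linear algebra, repeated a bounded number of times. ∎

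By (3), $O(\log(1/\delta))$ iterations reach accuracy $\delta\|y\|$ in the noiseless case, whatever the condition number of $B$.

## 4 Conclusion

For polynomially tall matrices, polynomial-time uniform recovery from Gaussian measurements has the same threshold as exhaustive search. The proof uses two features of splicing: scores that control the effect of an exchange, and the freedom to make the exchange small.

The constants are very large, and we make no claim about practical performance. We do not know the smallest possible exponent in (C2). The question remains open for bounded aspect ratio and for block-sparse signals of fixed block length.

## Appendix A. Technical proofs

### A.1 Proof of Lemma 1

We use the theorem of Gordon (1988), combined with Gaussian concentration. Let $G$ be a standard Gaussian matrix with $n$ rows. Let $T$ be a set of unit vectors with Gaussian width $w=\mathbb E\sup_{x\in T}\langle g,x\rangle$. Then
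$$
\sup_{x\in T}\big|\|Gx\|-\sqrt n\big|\le w+1+t
$$
with probability at least $1-2e^{-t^2/2}$.

Let $T$ consist of the unit matrices of rank at most $m=\lfloor(1-4\gamma)d\rfloor$. Their nuclear norm is at most $\sqrt m$, so $w\le\sqrt m(\sqrt K+\sqrt J)$. Taking $t=\gamma\sqrt n/2$ gives, for all $B\in T$,
$$
\big|\|\mathcal X(B)\|-1\big|\le(1-2\gamma)+\sqrt{J/K}+n^{-1/2}+\gamma/2\le1-\gamma .
$$
The last inequality follows from (C2). ∎

### A.2 Proof of Lemma 2

The proof combines three known tools. Step 2 adapts the bidiagonal model of Gaussian matrices (Silverstein, 1985; Dumitriu and Edelman, 2002) to several matrices. Its main term is the Fock space model of Voiculescu (1991). Step 5 is a spectral form of weak regularity (Frieze and Kannan, 1999).

Put $\omega=\zeta/10$ and $\tau=1/d$. For a $k$-dimensional subspace $U$, write $z=\Pi_U$ and $x=\sqrt\tau\,z$. Then $\|x\|_F^2=\tau k\le1$.

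**Step 1: a polynomial in place of the loss.** Round each coordinate of $y/\|y\|$ to the nearest multiple of $\omega/\sqrt n$, and normalize the result. This gives a unit vector $u$ within distance $\omega$ of $y/\|y\|$. By a volume comparison, $u$ belongs to a fixed set $\mathcal U$ of at most $(5/\omega)^n$ points.

Let $Z=\sum_{i,j}z_{ij}X_iX_j^\top$. Its range is the image under $\mathcal X$ of the matrices with rows in $U$. On the event (1), its nonzero eigenvalues lie in $[\gamma^2,4]$.

A rescaled Chebyshev polynomial $\pi$ of degree $D$ satisfies $\pi(0)=1$ and
$$
|\pi|\le2\Big(\frac{2-\gamma}{2+\gamma}\Big)^D\le2e^{-\gamma D}\le\omega\qquad\text{on }[\gamma^2,4].
$$
Therefore
$$
|L(U)-\langle u,\pi(Z)u\rangle|\le3\omega. \tag{4}
$$

**Step 2: a basis adapted to $u$.** Fix $u\in\mathcal U$. Consider words over $\{1,\dots,J\}$, and let $N\le2J^{2D}$ be the number of words of length at most $2D$. Condition (C2) gives $3JN^2\le K\le n$.

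For each such word $w$ we construct a unit vector $f_w$. It lies in $\mathbb R^n$ if $|w|$ is even, and in $\mathbb R^K$ if $|w|$ is odd. Start with $f_\emptyset=u$. Process the pairs $(j,w)$ with $|w|<2D$ in a fixed order of nondecreasing $|w|$. At step $(j,w)$, form $X_j^\top f_w$ if $|w|$ is even, and $X_jf_w$ if $|w|$ is odd. Orthogonalize this vector against all earlier vectors in the same space, normalize it, and call it $f_{jw}$.

Before this step, $X_j$ has been exposed only on the vectors $f_v$ for which $(j,v)$ was already processed. These act on the left for even $|v|$ and on the right for odd $|v|$. Given the past, the compression of $X_j$ to the orthogonal complements of these two families is still Gaussian with variance $1/n$.

The vector $f_w$ is orthogonal to the family on its own side. The family on the other side consists of all shorter words of the opposite parity. Hence the part of the newly formed vector orthogonal to those shorter words is a fresh isotropic Gaussian. Its coordinate along $f_v$, for $|v|>|w|$ of the opposite parity, is as follows.

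- It is $\mathcal N(0,1/n)$ if $f_v$ was constructed before this step.
- It is $\chi_{M-l}/\sqrt n$ if $v=jw$. Here $M=K$ for even $|w|$ and $M=n$ for odd $|w|$, and $l\le N$ counts the earlier vectors in that space.
- It is zero if $f_v$ is constructed later.

These conditional laws do not depend on the past. So all these coordinates are independent, and the construction is almost surely well defined.

Let $\{\delta_w\}$ be an orthonormal basis indexed by all finite words, and define $S_j\delta_w=\delta_{jw}$. Then $S_j^\top S_j=I$, and $S_i^\top S_j=0$ for $i\ne j$. For even $|v|\le2D$ and odd $|w|<2D$, put
$$
E_j(v,w)=\langle f_v,X_jf_w\rangle-\langle\delta_v,(S_j+\sqrt\tau S_j^\top)\delta_w\rangle .
$$
Set all other entries of $E_j$ to zero.

Every nonzero entry of $\sqrt nE_j$ is either standard normal or of the form $\chi_{M-l}-\sqrt M$. In the second case its second moment is at most
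$$
\mathbb E(\chi_{M-l}^2-M)^2/M\le2+l^2/M\le3 .
$$
Let $E=\sum_jS_jE_j^\top$. Then $\|E\|_F^2=\sum_j\|E_j\|_F^2$ has mean at most $3JN^2/n\le1$.

Represent each chi variable as the norm of a Gaussian vector. This exhibits $\|E\|_F$ as an $n^{-1/2}$-Lipschitz function of a standard Gaussian vector, so
$$
\mathbb P(\|E\|_F>1+t)\le e^{-nt^2/2}.
$$
Choose $t$ with $t^2/2=1+\log(5/\omega)$, and set $R_0=1+t$. With probability at least $1-e^{-n}$,
$$
\|E\|_F\le R_0\qquad\text{for every }u\in\mathcal U. \tag{5}
$$
The rest of the proof is deterministic on the events (1) and (5).

**Step 3: reduction to boundedly many inner products.** Let $M_j=S_j+\sqrt\tau S_j^\top+E_j$. In the basis $\{f_w\}$, the maps $X_j$ and $X_j^\top$ act as $M_j$ and $M_j^\top$ on words of length less than $2D$ and of the appropriate parity. Each application increases the length by at most one. Define
$$
\Lambda=\sum_{i,j}z_{ij}S_iS_j^\top,\qquad \Theta=\sum_{i,j}x_{ij}S_iS_j,\qquad Y=\sum_{i,j}z_{ij}S_iM_j^\top=\Lambda+\Theta+\Lambda E .
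$$
Since $z^2=z$, we have $Y^\top Y=\sum_{i,j}z_{ij}M_iM_j^\top$. Consequently,
$$
\langle u,\pi(Z)u\rangle=\langle\delta_\emptyset,\pi(Y^\top Y)\delta_\emptyset\rangle. \tag{6}
$$
The identity $z^2=z$ also gives
$$
\Lambda^2=\Lambda=\Lambda^\top,\qquad \Lambda\Theta=\Theta,\qquad \Theta^\top\Lambda=\Theta^\top,\qquad \Theta^\top\Theta=\tau kI. \tag{7}
$$
In particular, $\|\Lambda\|\le1$ and $\|\Theta\|\le1$.

Delete the singular values of $E$ that are below $\kappa$. Before and after this change, $\|Y\|\le2+R_0$. So for a small enough constant $\kappa$, the right side of (6) changes by at most $\omega$. Call its new value $\tilde L(z)$. By (4),
$$
|L(U)-\tilde L(z)|\le4\omega. \tag{8}
$$

Let $\mathcal G$ consist of $\delta_\emptyset$ and the remaining left and right singular vectors of $E$. By (5), it contains at most $1+2R_0^2/\kappa^2$ unit vectors.

Expand $\tilde L(z)$, writing each truncated $E$ as a sum of rank-one terms. Apart from bounded coefficients, each resulting term is a product of inner products $\langle g,Vg'\rangle$. Here $g,g'\in\mathcal G$, and $V$ is a product of at most $2D$ factors from $\{\Lambda,\Theta,\Theta^\top\}$.

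By (7), each $V$ reduces to a power of $\tau k$ times $\Theta^a\Lambda^\iota(\Theta^\top)^b$, with $\iota\in\{0,1\}$ and $a+b+\iota\le2D$. So $\tilde L$ is a polynomial of bounded degree, with bounded coefficients, in boundedly many quantities
$$
\psi(z)=\langle g,\Theta^a\Lambda^\iota(\Theta^\top)^bg'\rangle\in[-1,1].
$$
Its coefficients do not depend on $z$. Hence there is a constant $C_2$ with
$$
|\tilde L(z)-\tilde L(z')|\le C_2\max_\psi|\psi(z)-\psi(z')|. \tag{9}
$$

**Step 4: bounded coefficient tensors.** Put $\omega'=\omega/(2C_2)$. We now choose $F$ so that, on admissible subspaces, each $\psi$ is within $\omega'$ of a sum of at most two homogeneous polynomials in $x$. Their coefficient tensors will have bounded Frobenius norm.

For a word $v$ of length $2a$, let $x_v=x_{v_1v_2}\cdots x_{v_{2a-1}v_{2a}}$. Then $\sum_{|v|=2a}x_v^2\le1$. If $\iota=0$, we have
$$
\psi(z)=\sum_{|v|=2a,\ |w|=2b}x_vx_w\sum_rg(vr)g'(wr),
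$$
where $r$ ranges over words. By Cauchy–Schwarz, the coefficient tensor has norm at most one.

Now let $\iota=1$. Define $G_v$ to be the matrix whose $(i,r)$ entry is $g(vir)$, and put $G(x)=\sum_{|v|=2a}x_vG_v$. Define $G'_w$ and $G'(x)$ in the same way from $g'$ and $b$. Then
$$
\psi(z)=\operatorname{tr}\big(G(x)^\top z\,G'(x)\big).
$$
Let $\Sigma$ be the sum of the $J\times J$ matrices $G_vG_v^\top$ over all $g\in\mathcal G$ and all words $v$ of even length less than $2D$. Longer words give $G_v=0$. We have $\operatorname{tr}\Sigma\le D|\mathcal G|$.

Define $F$ as the span of the top $\lfloor\gamma d\rfloor$ eigenvectors of $\Sigma$. The other eigenvalues are at most $\theta\tau$, where $\theta=D|\mathcal G|/\gamma$.

Let $H_v=(I-\Pi_F)G_v$, and define $H(x)$, $H'_w$ and $H'(x)$ accordingly. By Cauchy–Schwarz,
$$
\|H(x)\|^2\le\Big\|\sum_vH_vH_v^\top\Big\|\le\theta\tau ,
$$
and the same bound holds for $H'(x)$. The matrices $\Gamma=\sum_vH_v^\top H_v$ and $\Gamma'=\sum_wH_w'^\top H'_w$ have trace at most one. Let $Q$ project onto the eigenvectors of $\Gamma$ with eigenvalue above $\theta\tau/\omega'$. Then $\operatorname{rank}Q\le\omega'/(\theta\tau)$.

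For admissible $U$ we have $z=\Pi_F+(I-\Pi_F)z(I-\Pi_F)$. Therefore
$$
\psi(z)=\operatorname{tr}\big(G(x)^\top\Pi_FG'(x)\big)+\operatorname{tr}\big(QH(x)^\top zH'(x)\big)+\operatorname{tr}\big((I-Q)H(x)^\top zH'(x)\big).
$$
The first term has coefficients $\langle G_v,\Pi_FG'_w\rangle$, whose squares sum to at most one. The second term has absolute value at most $\theta\tau\operatorname{rank}Q\le\omega'$. The third term equals
$$
\tau^{-1/2}\sum_{v,w,i,j}x_vx_wx_{ij}\big(H_v(I-Q)H_w'^\top\big)_{ij}.
$$
The squared norm of its coefficient tensor is
$$
\tau^{-1}\operatorname{tr}\big((I-Q)\Gamma(I-Q)\Gamma'\big)\le\theta/\omega' .
$$
This proves the claim of Step 4.

**Step 5: the scores.** Let $T$ be a tensor of order $l$ on $\mathbb R^{J\times J}$. Let $T_i$ be the linear map that contracts its $i$th mode, so that $\|T_i\|_F=\|T\|_F$. For $\|x\|_F,\|x'\|_F\le1$, changing one argument at a time gives
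$$
|T(x,\dots,x)-T(x',\dots,x')|\le\sum_{i=1}^l\|T_i(x-x')\|_F .
$$
Stack the maps $T_i$ for all tensors from Step 4, and multiply by a suitable constant. By (9), we obtain a linear map $\Phi$, with $\|\Phi\|_F$ at most a constant $R\ge1$, such that
$$
|\tilde L(z)-\tilde L(z')|\le\|\Phi(x-x')\|+\omega
$$
on admissible subspaces.

Keep the top $q=\lceil4R^2/\omega^2\rceil$ singular values of $\Phi$, and regard the result as a map $\Phi_q$ into $\mathbb R^q$. The discarded part has operator norm at most $R/\sqrt q\le\omega/2$, while $\|x-x'\|_F\le2$.

Set $\varphi=\sqrt\tau\,\Phi_q$. Using (8) for both subspaces gives (2), with total error $8\omega+\omega+\omega=\zeta$. ∎

### A.3 Proof of Lemma 3

Choose principal orthonormal bases $u_1,\dots,u_k$ of $U$ and $w_1,\dots,w_k$ of $W$. Thus $\langle u_i,w_j\rangle=0$ for $i\ne j$, and $\langle u_i,w_i\rangle=\cos\theta_i\ge0$.

For $A\subseteq\{1,\dots,k\}$, let $U_A$ be the splice obtained by replacing $u_i$ with $w_i$ for each $i\in A$. It contains $U\cap W\supseteq F$, so it is admissible. Moreover,
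$$
\Pi_{U_A}-\Pi_U=\sum_{i\in A}\Delta_i,\qquad \Delta_i=w_iw_i^\top-u_iu_i^\top .
$$
The matrices $\Delta_i$ are mutually orthogonal, with $\|\Delta_i\|_F^2\le2$. Hence $\sum_i\|\varphi(\Delta_i)\|^2\le2R^2/d$. Since the rows of $B$ lie in $U$,
$$
\|B(I-\Pi_{U_A})\|_F^2=\sum_{i\in A}\|Bu_i\|^2\sin^2\theta_i. \tag{10}
$$

Assign each index independently and uniformly to one of $h=\lceil1/\gamma\rceil$ classes. By Chebyshev's inequality, every class $A$ satisfies
$$
|A|\le2\gamma d,\qquad \Big\|\sum_{i\in A}\varphi(\Delta_i)-\frac1h\varphi(\Pi_W-\Pi_U)\Big\|\le\zeta ,
$$
except with probability at most $1/(\gamma^2d)+2R^2/(\zeta^2d)$. By (C3), this is less than one.

Fix such an assignment, and let $A$ be a class that maximizes (10). With $\sigma=\|B(I-\Pi_W)\|_F$, we get
$$
\|B-\hat B(U_A)\|_F\ge\|B(I-\Pi_{U_A})\|_F\ge\sigma/\sqrt h .
$$

The scores of $U_A$ and $U$ differ by at most $\zeta+4\zeta/h\le3\zeta$. Since $\rho(U)\le\|e\|$, inequality (2) gives
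$$
\rho(U_A)\le\|e\|+2\sqrt\zeta\,\|y\| .
$$
The rank of $B-\hat B(U_A)$ is at most $k+|A|\le(1-5\gamma)d$. So (1) applies, and $\gamma\sigma/\sqrt h\le\rho(U_A)+\|e\|$. That is,
$$
\sigma\le2\gamma^{-1}\sqrt h\,\big(\|e\|+\sqrt\zeta\,\|y\|\big).
$$

Finally, $\mathcal X(\hat B(W)-B\Pi_W)$ is an orthogonal projection of $\mathcal X(B(I-\Pi_W))+e$. Both matrices inside $\mathcal X$ have rank at most $k$. By (1) and $h\le2/\gamma$,
$$
\|\hat B(W)-B\|_F\le\sigma+\frac{2\sigma+\|e\|}{\gamma}\le\frac{7\sqrt h}{\gamma^2}\big(\|e\|+\sqrt\zeta\,\|y\|\big)\le C_0\|e\|+\eta\|y\| .\qquad∎
$$

### A.4 Proof of Theorem 1

We first arrange (C3). Let $p=\lceil2d_0\rceil$ and $K'=\lceil K/p\rceil$. Pad $B$ with zero rows until it has $pK'$ rows. Attach independent $\mathcal N(0,I/n)$ measurement columns to the new entries, which leaves $y$ unchanged. Cut the padded matrix into $p$ blocks of $K'$ rows, and place the blocks side by side.

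The result is a $K'\times pJ$ matrix of rank at most $p\operatorname{rank}B$. By (C2), $pK'\le(1+\epsilon/2)K$. So $d'=n/K'$ satisfies $d'\ge pd/(1+\epsilon/2)\ge d_0$. The new rank is at most
$$
p(1-\epsilon)d\le(1-\epsilon/2)d'=(1-8\gamma)d' .
$$
After enlarging $C_1$, the reshaped problem satisfies the hypotheses of Lemmas 1 and 2. Undoing the reshaping and deleting the padding cannot increase an error. We may therefore assume (C3) and $\operatorname{rank}B\le(1-8\gamma)d$.

Work on the event of Lemma 2. If $y=0$, the claim follows from (1). Otherwise, the row space of $B$ and $F$ together span at most $k$ dimensions. Since $k\le J$, they lie in an admissible subspace $U$.

We have $\|\varphi(\Pi_U)\|\le R\sqrt{k/d}\le R$. So some point $c$ of the net is within $\zeta$ of $\varphi(\Pi_U)$. For this point, Step 3 of Algorithm 1 gives $\|\varphi(P)-c\|\le2\zeta$.

The rounding in Step 4 changes $P$ by at most $\sqrt{q+1}$ in Frobenius norm. By (C3), it changes $\varphi(P)$ by at most $R\sqrt{(q+1)/d}\le\zeta$. Hence $\|\varphi(\Pi_W-\Pi_U)\|\le4\zeta$, and Lemma 3 applies. ∎

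### A.5 Proofs of Theorem 2 and Corollary 1

Work on the event of Theorem 1, intersected with the event (1) for the original shape. Let $e=y-\mathcal X(B)$ and $\rho_t=\|y-\mathcal X(B_t)\|$.

The residual equals $\mathcal X(B-B_t)+e$, and $\operatorname{rank}(B-B_t)\le2s\le(1-\epsilon)d$. By Theorem 1, some candidate $H$ satisfies
$$
\|B_t+H-B\|_F\le\rho_t/8+C_0\|e\| .
$$
The matrix $(B_t+H)\Pi_{U_H}$ is a best rank-$s$ approximation of $B_t+H$. Its distance from $B$ is therefore at most twice this bound. Its difference from $B$ has rank at most $2s$, and refitting cannot increase the residual. So (1) gives
$$
\rho_{t+1}\le\rho_t/2+(4C_0+1)\|e\| .
$$
It follows that $\rho_t\le2^{-t}\|y\|+(8C_0+2)\|e\|$. Combining this with $\gamma\|B_t-B\|_F\le\rho_t+\|e\|$ proves (3).

For the corollary, columns of $B_t$ on the support have norm above $\vartheta/2$, and the others have norm below $\vartheta/2$. By (1), the least-squares solution on any $s$ columns is unique. ∎

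### A.6 Proof of Proposition 1

(i) The kernel of $\mathcal X$ contains a nonzero matrix supported on the first $s$ columns. All its multiples are solutions for $y=0$.

(ii) The kernel contains a nonzero matrix supported on the first $\min(2s,J)$ columns. Write it as a difference of two matrices, each with at most $s$ nonzero columns.

(iii) Consider a fixed subspace of relative dimension $\mu$ and a uniformly random subspace of relative dimension $1-\alpha$, where $\mu<\alpha$. By Wachter (1980), the squared cosines of their principal angles have a limiting distribution whose support has upper endpoint
$$
\lambda_+=\big(\sqrt{\mu\alpha}+\sqrt{(1-\mu)(1-\alpha)}\big)^2 .
$$
Write $\mu=\sin^2a$ and $\alpha=\sin^2b$, with $a,b\in(0,\pi/2)$. The hypotheses give $a<b<2a$. Hence $\lambda_+=\cos^2(b-a)>1-\mu$.

Split a unit matrix in $\ker\mathcal X$ as $(N_1,N_2)$, where $N_1$ has $s$ columns. Choose it uniformly among the maximizers of $\|N_1\|_F$. Then $\|N_1\|_F^2\ge\lambda_+-o_P(1)$.

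By rotation invariance, $N_1/\|N_1\|_F$ is uniform on the sphere of $\mathbb R^{K\times s}$. Since $K/s\to\infty$, the nuclear norms satisfy
$$
\|N_1\|_*^2\ge J\big(\mu\lambda_+-o_P(1)\big),\qquad \|N_2\|_*^2\le J\big((1-\mu)(1-\lambda_+)+o_P(1)\big).
$$
As $\lambda_+>1-\mu$, we have $\|N_2\|_*<\|N_1\|_*$ with probability tending to one. The matrices $(N_1,0)$ and $(0,-N_2)$ have the same measurements, so the first is not recovered. ∎

### A.7 Proof of Theorem 3

Step 2 of Appendix A.2 orthogonalizes $N\le K$ vectors. Steps 3–5 use a bounded number of tensors, each with at most $J^{4D}\le K$ entries, and a bounded number of spectral decompositions.

Algorithm 1 considers a bounded number of points $c$. In its Step 3, the image of the feasible set under $\varphi$ has diameter at most $2R$. The method of Frank and Wolfe (1956) therefore reaches the required accuracy in $O(R^2/\zeta^2)$ iterations, each needing one eigendecomposition.

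For Step 4, suppose more than $q+1$ coordinates are fractional. Move along a null vector of the $q+1$ constraints, supported on those coordinates, until one coordinate becomes integral. At most $J$ such moves are needed. All remaining operations are least-squares fits and singular value decompositions. ∎

## References

Cai, T. T. and Zhang, A. (2014). Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inf. Theory* 60.

Candès, E. J. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory* 57.

Donoho, D., Johnstone, I. and Montanari, A. (2013). Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. arXiv:1111.1041.

Dumitriu, I. and Edelman, A. (2002). Matrix models for beta ensembles. *J. Math. Phys.* 43.

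Eldar, Y. C., Needell, D. and Plan, Y. (2012). Uniqueness conditions for low-rank matrix recovery. *Appl. Comput. Harmon. Anal.* 33.

Frank, M. and Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Res. Logist. Quart.* 3.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* 19.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317.

Lee, K. and Bresler, Y. (2010). ADMiRA: atomic decomposition for minimum rank approximation. *IEEE Trans. Inf. Theory* 56.

Oymak, S. and Hassibi, B. (2010). New null space results and recovery thresholds for matrix rank minimization. arXiv:1011.6326.

Recht, B., Fazel, M. and Parrilo, P. A. (2010). Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Rev.* 52.

Recht, B., Xu, W. and Hassibi, B. (2011). Null space conditions and thresholds for rank minimization. *Math. Program.* 127.

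Romanov, E. and Gavish, M. (2018). Near-optimal matrix recovery from random linear measurements. *Proc. Natl. Acad. Sci.* 115.

Silverstein, J. W. (1985). The smallest eigenvalue of a large dimensional Wishart matrix. *Ann. Probab.* 13.

Stojnic, M. (2009). Block-length dependent thresholds in block-sparse compressed sensing. arXiv:0907.3679.

Stojnic, M., Parvaresh, F. and Hassibi, B. (2009). On the reconstruction of block-sparse signals with an optimal number of measurements. *IEEE Trans. Signal Process.* 57. arXiv:0804.0041.

Voiculescu, D. (1991). Limit laws for random matrices and free products. *Invent. Math.* 104.

Wachter, K. W. (1980). The limiting empirical measure of multiple discriminant ratios. *Ann. Statist.* 8.

Zhang, R. Y. (2026). Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018.

Zhang, Y., Zhu, J., Zhu, J. and Wang, X. (2021). A splicing approach to best subset of groups selection. arXiv:2104.12576.

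Zhu, J., Wen, C., Zhu, J., Zhang, H. and Wang, X. (2020). A polynomial algorithm for best-subset selection problem. *Proc. Natl. Acad. Sci.* 117.
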